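# Coexisting Cycles in Impulsive Goodwin's Oscillators: A Square-Root Law and a Second Critical Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impulsive Goodwin's oscillator (IGO) is a cascade of $m$ first-order blocks closed by a pulse-modulated feedback. For monotone modulation functions, assumed throughout, its periodic solution with one impulse per period (1-cycle) is known to be unique if $m\le10$, but not necessarily if $m=11$. This paper determines how much of the uniqueness survives at higher orders. The 1-cycles are classified by their index, the integer part of the mean number of impulses in transit through the cascade. The largest number of distinct indices in one IGO of order $m$ is shown to be $c_*\sqrt m+O(1)$, where $c_*=0.4235\ldots$ solves a theta-function equation. The same law holds when only stable 1-cycles are counted. Growth of order $\sqrt m$ is attained, by a suitable choice of the cascade, even with prescribed Hill modulation functions. Furthermore, for continuously differentiable modulation, a stable 1-cycle can be lost in a fold bifurcation if and only if $m\ge14$.

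## 1. Introduction

Pulse-modulated feedback describes processes in which a substance is delivered in separate doses whose timing and size depend on a measured effect. Endocrine regulation and drug administration are typical examples. The impulsive Goodwin's oscillator (IGO) [2] models such a process by a cascade of first-order blocks, with impulses entering the first block and the last block being measured. Its basic regime is the 1-cycle, in which equal doses arrive at equal intervals.

Existence and uniqueness of the 1-cycle were proved in [2] for three blocks. Proskurnikov, Runvik and Medvedev [1] treated the model with $m$ blocks, termed IGO($m$). They proved existence for all $m$ and uniqueness for $m\le10$, and they constructed an IGO(11) with at least three 1-cycles. In their numerical example, the three cycles are close to each other and all are unstable. This leaves open how different coexisting 1-cycles can be, and whether the loss of uniqueness can destroy a stable regime.

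Stability criteria for the 1-cycle of IGO(3) are given in [4], [5]. Multistability has been reported for models with an added delay [6] or an added local feedback [7]. In oscillators with a pure delay, coexisting periodic regimes are well documented [8], and their number can grow linearly with the delay [9]. For pulsatile feedback, Klinshov et al. [10] label such regimes by the number of pulses in the delay line. The same labeling is adapted here to a cascade, where it is called the *index*.

The contribution of this paper is threefold.

First, the maximal number of distinct indices of coexisting 1-cycles is found up to an additive constant. It equals $c_*\sqrt m+O(1)$, with $c_*=0.4235\ldots$ The upper bound covers all rate constants and all monotone modulation functions (Theorem 1). The matching example consists of stable 1-cycles (Theorem 2).

Second, the square-root growth does not rely on specially shaped nonlinearities. Every fixed pair of modulation functions obeying a mild local condition, in particular every pair of Hill functions, yields at least a constant times $\sqrt m$ stable 1-cycles with a suitable cascade (Theorem 3).

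Third, a second critical order is identified (Theorem 4). For $m\le13$, every 1-cycle with the multiplier $1$ is exponentially unstable. For every $m\ge14$, a Hill function can produce a hysteresis loop of stable 1-cycles.

Section 2 recalls the model and Section 3 poses the problems. Section 4 states the results. The bounds are proved in Section 5 and the examples are built in Section 6. Appendix A contains the proof of a technical lemma.

## Notation

The symbol $\triangleq$ introduces a definition. The standard Gaussian density is denoted by $\phi$, and $\phi_0\triangleq\phi(0)$. The $T$-periodization of a function $k$ on $\mathbb R$ is
$$P_Tk(t)\triangleq\sum_{j\in\mathbb Z}k(t+jT).$$

## 2. The impulsive Goodwin's oscillator

Let $A$ be the lower bidiagonal $m\times m$ matrix with diagonal $-a_1,\dots,-a_m$ and subdiagonal $g_1,\dots,g_{m-1}$, where $a_i,g_i>0$. Let $B=(1,0,\dots,0)^\top$ and $C=(0,\dots,0,1)$. Between the firing times $t_n$, IGO($m$) obeys $\dot x=Ax$, $y=Cx$. At these times,
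$$x(t_n^+)=x(t_n^-)+F(y(t_n^-))B,\qquad t_{n+1}=t_n+\Phi(y(t_n^-)).$$

**Standing assumption.** On $[0,\infty)$, the functions $\Phi$ and $F$ are continuous and lie between two positive constants. The function $\Phi$ is non-decreasing and $F$ is non-increasing.

The states just before the impulses are iterates of the map
$$Q(x)=e^{\Phi(Cx)A}(x+F(Cx)B).$$

Let $h(t)\triangleq Ce^{tA}B$ for $t\ge0$, and $h(t)\triangleq0$ for $t<0$. The Laplace transform of $h$ is $\bar g/\prod_i(s+a_i)$, where $\bar g\triangleq g_1\cdots g_{m-1}$. Hence $h$ is a positive multiple of the density $f$ of a sum of independent exponential random variables with means $\tau_i\triangleq1/a_i$. The mean and variance of this sum are
$$\mu\triangleq\sum_i\tau_i,\qquad\sigma^2\triangleq\sum_i\tau_i^2 .$$

## 3. Problem formulation: coexisting 1-cycles

The 1-cycles correspond to the positive fixed points of $Q$. By [1, Theorem 1], these are in one-to-one correspondence with the roots $y>0$ of the equation
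$$y=F(y)\,r(\Phi(y)),\qquad r(T)\triangleq\sum_{j\ge1}h(jT).\tag{1}$$
The period is $T=\Phi(y)$ and the fixed point is $X=F(y)\sum_{j\ge1}e^{jTA}B$.

Whenever multipliers or stability are discussed, $\Phi$ and $F$ are assumed to be $C^1$ near $y$. The *multipliers* are the eigenvalues of
$$Q'(X)=e^{TA}+\big(F'(y)e^{TA}B+\Phi'(y)AX\big)C.\tag{2}$$
The 1-cycle is called *stable* if they all lie in the open unit disc. This property is equivalent to local exponential orbital stability [3].

The plain number of 1-cycles is a poor measure of non-uniqueness. For $m=11$, the function $r$ can increase on a short interval [1, Section 6]. Lemma 1 below then places arbitrarily many nearly identical 1-cycles in this interval. We therefore distinguish 1-cycles by their *load* $\mu/T$ and their *index* $\lfloor\mu/T\rfloor$.

The load has a direct physical meaning. Scale the states so that $g_i=a_i$, which makes the transfer between blocks conserve mass. The time average of $x_1+\dots+x_m$ along the 1-cycle is then $F(y)\mu/T$. Thus the load is the mean number of doses contained in the cascade.

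**Problem A.** *How many distinct indices can the 1-cycles of one IGO($m$) have?*

A 1-cycle can disappear under a smooth change of parameters only if it has the multiplier $1$. If it is stable up to that moment, all its other multipliers lie in the closed unit disc.

**Problem B.** *For which $m$ can a stable 1-cycle disappear in a fold?*

## 4. Main Results

### Problem A: The number of coexisting indices

Let $c_*$ be the unique positive root of the equation
$$\sum_{n\in\mathbb Z}\exp\Big(-\frac{(n+1/2)^2}{2c^2}\Big)=1.\tag{3}$$
With $q=e^{-1/(8c^2)}$, this equation reads $q+q^9+q^{25}+\dots=1/2$. Hence $q=0.49811\ldots$ and $c_*=0.4235\ldots$

**Theorem 1.** *The periods $T<T'$ of any two 1-cycles of an IGO($m$) satisfy*
$$\frac\mu T-\frac\mu{T'}\le\min\{2\sqrt m,\ c_*\sqrt m+60\}.\tag{4}$$
*In particular, the 1-cycles of an IGO($m$) have at most $c_*\sqrt m+62$ distinct indices.*

**Theorem 2.** *For every $m$, there is an IGO($m$) with $a_1=\dots=a_m$, $F\equiv1$ and smooth $\Phi$ that has at least $c_*\sqrt m-6$ stable 1-cycles with pairwise distinct indices.*

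Consequently, the least order that allows $n$ distinct indices is $c_*^{-2}n^2+O(n)$, where $c_*^{-2}=5.575\ldots$ This holds whether or not the cycles are required to be stable.

In Theorem 2, the function $\Phi$ is tailored to the cascade. The order of growth persists if the modulation is prescribed in advance.

**Theorem 3.** *Fix $\Phi$ and $F$. Suppose that they are $C^1$ near a point $y_*>0$ at which*
$$\Phi'(y_*)>0,\qquad y_*|F'(y_*)|<F(y_*).\tag{5}$$
*Then there is $\kappa>0$ such that, for every sufficiently large $m$, some IGO($m$) with these modulation functions has at least $\kappa\sqrt m$ stable 1-cycles with pairwise distinct indices.*

For the Hill functions
$$\Phi(y)=k_1+\frac{k_2(y/y_0)^p}{1+(y/y_0)^p},\qquad F(y)=k_3+\frac{k_4}{1+(y/y_0)^p}$$
with arbitrary positive parameters, (5) holds at every sufficiently small $y_*$.

### Problem B: Folds of stable 1-cycles

**Theorem 4.** *The following statements hold.*

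1. *Let $m\le13$. If a 1-cycle has the multiplier $1$, then it also has a real multiplier greater than $1$.*
2. *For every $m\ge14$, there are a cascade, a Hill function $\Phi$ and numbers $0<\lambda_-<\lambda_+$ such that the IGO($m$) with $F\equiv\lambda>0$ has the following properties.*
   - *For $\lambda\notin[\lambda_-,\lambda_+]$, the 1-cycle is unique and stable.*
   - *For $\lambda\in(\lambda_-,\lambda_+)$, there are exactly three 1-cycles, two stable and one unstable.*
   - *At each of $\lambda_\pm$, a stable 1-cycle merges with the unstable one. The resulting cycle has the simple multiplier $1$, and its other multipliers lie in the open unit disc.*

### Discussion

A chain of $m$ identical blocks with a fixed rate constant has a mean delay proportional to $m$. The theory of pure delays [9] might therefore suggest linear growth of the number of regimes. Theorem 1 shows that dispersion in the cascade limits the number of indices to order $\sqrt m$. It also shows that unequal rate constants and amplitude modulation gain at most an additive constant. The additive constants in Theorems 1 and 2 have not been optimized.

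For $m\le13$, Theorem 4 implies that a limit of stable 1-cycles in a $C^1$ family of oscillators never has the multiplier $1$. By the implicit function theorem, such a cycle persists for nearby parameter values. Stable 1-cycles may still coexist below order 14, as Lemma 1 shows for $m=11$, but their branches lose stability before reaching a fold.

**Remark 1.** Replacing $A$ by $A/s$ and $\Phi$ by $s\Phi$ changes neither $Q$ nor the loads, but multiplies $\bar g\Phi'$ by $s^{2-m}$. Hence a positive bound on $\bar gF(0)\Phi'$ alone, as in Theorem 3 of the preprint version of [1], cannot ensure uniqueness. The estimate of $r'(\xi)$ behind that theorem needs an extra factor $\xi^{m-2}$. That theorem is not used here.

## 5. Proofs and Auxiliary Results

### 5.1 Lemmas and proof of Theorem 1

**Lemma 1.** *If $T<T'$ are periods of 1-cycles of one IGO, then $r(T)<r(T')$. Conversely, let $r$ be strictly increasing on a finite set $\mathcal T\subset(0,\infty)$. Then, for $F\equiv1$ and a suitable smooth $\Phi$, every $T\in\mathcal T$ is the period of a stable 1-cycle.*

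*Proof.* Since $\Phi$ is non-decreasing, the corresponding roots of (1) satisfy $y<y'$. Thus $r(T)=y/F(y)<y'/F(y')=r(T')$.

For the converse, take a smooth non-decreasing $\Phi$ with values in $[\min\mathcal T,\max\mathcal T]$ that equals $T$ near $y=r(T)$ for each $T\in\mathcal T$. These points solve (1), and (2) reduces to the Schur stable matrix $e^{TA}$. $\square$

**Lemma 2.** *If $k$ is a continuous unimodal probability density with exponentially decaying tails, then $|P_Tk-1/T|\le\max k$. In particular, $|P_Tf-1/T|\le1/\sigma$ for $m\ge2$.*

*Proof.* The mean of $P_Tk$ is $1/T$. Its variation over a period does not exceed the total variation $2\max k$ of $k$. The oscillation of a periodic function is at most half of its variation over a period, which proves the first claim.

The density $f$ is a convolution of log-concave densities, so it is log-concave. It is continuous for $m\ge2$. A log-concave density with variance $\sigma^2$ is bounded by $1/\sigma$ [11, Lemma 5.5]. $\square$

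The next lemma is a periodized local limit theorem. Its error bound does not depend on the period.

**Lemma 3.** *Let $\sigma=1$ and $\max_i\tau_i\le1/4$, and put $\gamma\triangleq\sum_i\tau_i^3$. Then*
$$|P_Tf(\mu+t)-P_T\phi(t)|\le\gamma\qquad\text{for all }T>0,\ t\in\mathbb R.$$

*Proof.* The characteristic function of $f(\mu+\cdot)$ is
$$\hat f(\omega)=\prod_j\frac{e^{-i\omega\tau_j}}{1-i\omega\tau_j}.$$
The function $-ix-\log(1-ix)+x^2/2$ vanishes at $0$ and has derivative $-ix^2/(1-ix)$. Its modulus is therefore at most $|x|^3/3$ for real $x$.

Concavity of the logarithm gives $\ln(1+\omega^2\tau_j^2)\ge16\tau_j^2\ln(1+\omega^2/16)$. Hence
$$e^{-\omega^2/2}\le|\hat f(\omega)|\le(1+\omega^2/16)^{-8}.$$
Using $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, one obtains
$$|\hat f(\omega)-e^{-\omega^2/2}|\le\frac\gamma3M(|\omega|),\qquad M(\omega)\triangleq\frac{\omega^3}{(1+\omega^2/16)^{8}}.$$

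The function $M$ increases up to $\omega_0=\sqrt{48/13}$ and decreases afterwards. Its least non-increasing majorant $M^*$ on $[0,\infty)$ thus satisfies
$$\int_0^\infty M^*\le\omega_0M(\omega_0)+\int_0^\infty M<2.6+\frac{64}{21}<3\pi.$$
By Poisson summation, the difference to be estimated is at most
$$\frac2T\sum_{l\ge1}\frac\gamma3M^*\Big(\frac{2\pi l}T\Big)\le\frac\gamma{3\pi}\int_0^\infty M^*\le\gamma.\qquad\square$$

**Lemma 4.** *Let $u=1/T$ and $\theta(u)\triangleq P_T\phi(T/2)$. Then*
$$\theta(u)\le P_T\phi(t)\le\phi_0+u\qquad\text{for all }t.$$
*The function $\theta$ is increasing, $\theta(c_*)=\phi_0$, and $\theta'(u)\ge1$ for $u\ge0.3$.*

*Proof.* The upper bound follows from Lemma 2. Put $q=e^{-2\pi^2u^2}$. Poisson summation and Jacobi's triple product give
$$P_T\phi(t)=u\sum_{l\in\mathbb Z}q^{l^2}e^{2\pi ilut}=u\prod_{n\ge1}(1-q^{2n})\big(1+2q^{2n-1}\cos2\pi ut+q^{4n-2}\big).$$
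Every factor is positive and is smallest at $t=T/2$, which proves the lower bound.

By definition, $\theta(u)/\phi_0$ is the left-hand side of (3) at $c=u$. Hence $\theta$ is increasing and $\theta(c_*)=\phi_0$. Differentiating the Fourier series gives
$$\theta'(u)=1+2\sum_{l\ge1}(-1)^{l-1}(2x_l-1)e^{-x_l},\qquad x_l\triangleq2\pi^2l^2u^2.$$
For $u\ge0.3$, all $x_l$ exceed $3/2$. The function $(2x-1)e^{-x}$ is positive and decreasing there, so the alternating sum is positive. $\square$

#### Proof of Theorem 1

Since two 1-cycles exist, $m\ge11$ by [1, Theorem 2]. In particular $f(0)=0$, and Lemma 1 yields
$$P_Tf(0)<P_{T'}f(0).\tag{6}$$
Put $d\triangleq1/T-1/T'$. By (6) and Lemma 2, $\sigma d\le2$. Since $\mu\le\sigma\sqrt m$, this gives $\mu d\le2\sqrt m$. It remains to prove the second bound in (4) for $m\ge K\triangleq29^2$.

*Step 1: truncation of the slow blocks.* The density $f$ is symmetric in the $\tau_i$, so assume $\tau_1\ge\dots\ge\tau_m$. Put $\tilde\tau_i\triangleq\min(\tau_i,\tau_K)$, and let $\tilde f,\tilde\mu,\tilde\gamma$ correspond to these time constants. Choose the time unit so that $\sum_i\tilde\tau_i^2=1$; this affects neither the loads nor (6). The first $K$ numbers $\tilde\tau_i$ are equal, so $\tilde\tau_i\le1/29$ for all $i$. By the Cauchy–Schwarz inequality,
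$$(\mu-\tilde\mu)d\le(\tau_1+\dots+\tau_K)d\le29\sigma d\le58.\tag{7}$$

*Step 2: comparison with a Gaussian.* The classical self-decomposability of the exponential law is expressed by the identity
$$\frac{1+s\tilde\tau_i}{1+s\tau_i}=\frac{\tilde\tau_i}{\tau_i}+\Big(1-\frac{\tilde\tau_i}{\tau_i}\Big)\frac1{1+s\tau_i}.$$
The right-hand side is the Laplace transform of a probability measure. Thus $f$ is an average of translates of $\tilde f$, and (6) implies $\min P_T\tilde f<\max P_{T'}\tilde f$. Lemmas 3 and 4 now give
$$\theta(1/T)-\tilde\gamma\le\phi_0+1/T'+\tilde\gamma.$$
If $1/T\ge c_*$, then $\theta(1/T)\ge\phi_0+1/T-c_*$, and hence
$$d\le c_*+2\tilde\gamma.\tag{8}$$
If $1/T<c_*$, then (8) holds trivially.

*Step 3: unequal rates.* Put $\bar\tau\triangleq\tilde\mu/m$ and $\rho\triangleq\tilde\mu/\sqrt m\le1$, so that $\sum_i(\tilde\tau_i-\bar\tau)^2=1-\rho^2$. Sum the identity
$$x^3=(x-\bar\tau)^2(x+2\bar\tau)+3\bar\tau^2x-2\bar\tau^3$$
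over $x=\tilde\tau_i$. This gives
$$\tilde\gamma\le\tfrac3{29}(1-\rho^2)+m\bar\tau^3\le\tfrac6{29}(1-\rho)+m^{-1/2}.$$
Since $12/29<c_*$, inequality (8) yields
$$\tilde\mu d\le c_*\sqrt m\,\rho(2-\rho)+2\le c_*\sqrt m+2.$$
Adding (7) proves (4).

Finally, the numbers in an interval of length $D$ have at most $D+2$ distinct integer parts. $\square$

### 5.2 Lemmas and proof of Theorem 4, statement 1

For a 1-cycle with output value $y$ and period $T$, put
$$\alpha\triangleq-F'(y)\ge0,\quad\beta\triangleq F(y)\Phi'(y)\ge0,\quad h_n\triangleq h(nT),\quad h_n'\triangleq h'(nT).$$
The ratio of determinants below was used for $m=3$ in [5].

**Lemma 5.** *The multipliers $z$ with $|z|\ge1$ are, with multiplicities, the reciprocals of the zeros in $|w|\le1$ of*
$$\chi(w)\triangleq1+\alpha\sum_{j\ge1}h_jw^j-\beta\sum_{j\ge1}h_j'\,(w+\dots+w^j).\tag{9}$$

*Proof.* By (2) and the determinant formula for rank-one perturbations,
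$$\frac{\det(I-wQ'(X))}{\det(I-we^{TA})}=1-wC(I-we^{TA})^{-1}\big(F'(y)e^{TA}B+\Phi'(y)AX\big).$$
For $|w|<e^{T\min_ia_i}$, the denominator does not vanish and the Neumann series of the inverse converges. Substituting this series and the series for $X$ gives (9). $\square$

Differentiating (9) yields
$$\chi'(1)=\alpha\sum_{j\ge1}jh_j-\frac\beta2W(T),\qquad W(T)\triangleq\sum_{j\ge1}j(j+1)h'(jT).\tag{10}$$
Uniqueness in [1] is governed by the sign of $r'(T)=\sum_jjh'(jT)$. Problem B is governed by the sign of $W$.

Let $\eta(x)\triangleq x\sum_{j\ge1}j(j+1)e^{-jx}$, so that $W(T)=-T^{-1}C\eta(-TA)B$. Define
$$S_k(x)\triangleq(-1)^k\eta^{(k)}(x)=\sum_{j\ge1}(j+1)j^k(jx-k)e^{-jx}.\tag{11}$$
As shown in [1, Section 5.2] by means of the Opitz formula, $C\eta(-TA)B$ equals $\bar g(-T)^{m-1}$ times the divided difference $\eta[Ta_1,\dots,Ta_m]$. The mean value theorem for divided differences therefore gives
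$$W(T)=-\frac{\bar g\,T^{m-2}}{(m-1)!}\,S_{m-1}(x)\quad\text{for some }x\in[T\min_ia_i,\,T\max_ia_i].\tag{12}$$

**Lemma 6.** *If $0\le k\le12$, then $S_k(x)>0$ for all $x>0$. If $k\ge13$, then $S_k(k-1)<0$.*

The proof is given in Appendix A.

#### Proof of Theorem 4, statement 1

By Lemma 5, $\chi(1)=0$. Hence $\beta>0$, since otherwise $\chi(1)\ge1$. For $m\le13$, Lemma 6 and (12) give $W(T)<0$, so $\chi'(1)>0$ by (10).

Thus $\chi$ is negative immediately to the left of $1$. As $\chi(0)=1$, there is a zero $w\in(0,1)$, and $1/w>1$ is a multiplier. $\square$

## 6. Examples of the IGO with multiple stable 1-cycles

### 6.1 The extremal example: proof of Theorem 2

If $m<270$, then $c_*\sqrt m-6<1$ and a constant $\Phi$ suffices.

Let $m\ge270$. Take $a_i=\sqrt m$, and choose the $g_i$ so that $h=f$. Then $\sigma=1$, $\mu=\sqrt m$ and $\gamma=m^{-1/2}$. Also $c_*-2\gamma\ge0.3$, so Lemma 4 gives
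$$\theta(u)\le\phi_0-2\gamma\qquad\text{for }0<u\le c_*-2\gamma.\tag{13}$$

Put $n\triangleq\lfloor c_*\sqrt m-5/2\rfloor$ and $L\triangleq\phi_0-\gamma$. For $j=1,\dots,n$, consider the interval
$$I_j\triangleq\Big[\frac\mu{j+1/2},\ \frac\mu j\Big].$$
All periods in $I_j$ have index $j$. At the right endpoint, $\mu$ is a multiple of $T$, and Lemma 3 gives
$$r(T)=P_Tf(\mu)\ge P_T\phi(0)-\gamma>L.$$
At the left endpoint, $\mu+T/2$ is a multiple of $T$ and $1/T\le c_*-2\gamma$. Lemma 3 and (13) give
$$r(T)=P_Tf(\mu+T/2)\le\theta(1/T)+\gamma\le L.$$

Hence all the sets $r(I_j)$ contain a common interval $[L,L+\varepsilon]$ with $\varepsilon>0$. Choose $T_j\in I_j$ with $r(T_n)<\dots<r(T_1)$. Since $T_n<\dots<T_1$, Lemma 1 provides stable 1-cycles with indices $1,\dots,n$. $\square$

### 6.2 Prescribed modulation functions: proof of Theorem 3

The slope of $\Phi$ can no longer be set to zero, so a stability test is needed. It must not deteriorate as the index grows. For $m\ge3$, one has $h_n=h_n'=0$ for $n\le0$. Define
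$$b\triangleq-\beta\sum_{n}h_n',\qquad v_n\triangleq\alpha(h_n-h_{n-1})+\beta h_{n-1}',\qquad V\triangleq\sum_{n<l}|v_nv_l|(l-n)^2,\tag{14}$$
where the summation indices range over $\mathbb Z$. Both $b$ and $V$ are unchanged by a shift of the sample numbers.

**Lemma 7.** *If $m\ge3$, $b>0$ and $b+V<1$, then the 1-cycle is stable.*

Formally, when $\alpha=0$ and only one $h'_n$ is nonzero, (9) reduces to the characteristic equation of [10], and the condition becomes $0<b<1$.

*Proof.* Put $v(w)\triangleq\sum_{n\ge1}v_nw^n$. Then $v(1)=-b$, and (9) gives
$$(1-w)\chi(w)=1-(1-b)w+v(w).$$
For $|w|=1$, $w\ne1$, one has
$$
\begin{aligned}
|v(w)|^2&=b^2-\sum_{n<l}v_nv_l|1-w^{l-n}|^2\le b^2+V|1-w|^2\\
&<b^2+(1-b)|1-w|^2=|1-(1-b)w|^2 .
\end{aligned}
$$
The function $q(w)\triangleq-v(w)/(1-(1-b)w)$ is holomorphic near the closed unit disc. It satisfies $q(0)=0$, $q(1)=1$, and $|q|<1$ on the rest of the unit circle.

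The Schwarz lemma gives $|q(w)|\le|w|$, and hence $q'(1)\ge1$. Thus the only zero of $1-q$ in the closed disc is a simple zero at $1$. It follows that $\chi$ has no zeros there. $\square$

#### Proof of Theorem 3

Put $T_*\triangleq\Phi(y_*)$ and $E\triangleq-y_*F'(y_*)/F(y_*)\in[0,1)$. The function $\Phi$ is invertible near $y_*$. Hence $y$, $\alpha$, $\beta$ and $\Gamma\triangleq y/F(y)$ are continuous functions of $T$ near $T_*$. By (1), every root of $r(T)=\Gamma(T)$ near $T_*$ is the period of a 1-cycle.

For a function $k$ and a pair $(t,T)$, define $b$ and $V$ by (14), with $k(t+nT)$ and $k'(t+nT)$ in place of $h_n$ and $h'_n$.

*Step 1: a Gaussian kernel.* For $\sigma>0$, let
$$k(t)\triangleq He^{-t^2/(2\sigma^2)},\qquad b_0\triangleq\frac{1-E}2,\qquad t_*\triangleq\frac{b_0\sigma^2}{y_*\Phi'(y_*)}.$$
Choose $H>0$ so that $P_{T_*}k(t_*)=\Gamma(T_*)$. As $\sigma\to0$,
$$H\to\Gamma(T_*),\qquad\sum_{n\ne0}n^2\big(|k|+|k'|\big)(t_*+nT_*)\to0,$$
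and also $\alpha k(t_*)\to E$ and $\beta k'(t_*)\to-b_0$. At $(t_*,T_*)$, therefore, $v_0\to E$, $v_1\to-E-b_0$, and
$$b\to b_0>0,\qquad b+V\to b_0+E(E+b_0)=\frac{1+E^2}2<1.$$

Fix $\sigma$ so small that $b>0$, $b+V<1$ and $t_*<T_*$. The inequality $b>0$ means that $P_{T_*}k$ has a negative derivative at $t_*$. Choose a small $\delta>0$, and then a small $\delta'>0$. For $|t-t_*|\le\delta$ and $|T-T_*|\le\delta'$, continuity gives
$$0<t<T,\quad b>0,\quad b+V<1,\quad P_Tk(t_*-\delta)>\Gamma(T)>P_Tk(t_*+\delta).\tag{15}$$

*Step 2: approximation by a cascade.* Take $a_i=\sqrt m/\sigma$, so that $\mu=\sigma\sqrt m$. Choose the $g_i$ so that $h(\mu)=H$, and put $k_m\triangleq h(\mu+\cdot)$. With $z=t/\sigma$,
$$k_m(t)=H\,G_1(z),\qquad k_m'(t)=-\frac H\sigma\big(z+m^{-1/2}\big)G_2(z),$$
where $G_i(z)\triangleq\max(1+z/\sqrt m,0)^{m-i}e^{-\sqrt m\,z}$.

The functions $G_1,G_2$ are log-concave, equal $1$ at $0$, and converge locally uniformly to $e^{-z^2/2}$. For large $m$ they are below $e^{-3}$ at $z=\pm3$, and hence below $e^{-|z|}$ for $|z|\ge3$. Consequently,
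$$\sup_t\,e^{|t|/(2\sigma)}\big(|k_m-k|+|k_m'-k'|\big)(t)\to0.$$
For large $m$, inequalities (15) therefore hold on the same rectangle with $k_m$ in place of $k$.

*Step 3: counting.* Take any integer $j\ge1$ such that
$$\Big[\frac{\mu+t_*-\delta}j,\ \frac{\mu+t_*+\delta}j\Big]\subset[T_*-\delta',\,T_*+\delta'].$$
As $T$ runs over the interval on the left, $t=jT-\mu$ runs over $[t_*-\delta,t_*+\delta]$, and $r(T)=P_Tk_m(t)$. By (15), $r-\Gamma$ changes sign, so this interval contains the period of a 1-cycle.

Since $h_{j+n}=k_m(t+nT)$ and $h'_{j+n}=k'_m(t+nT)$, Lemma 7 shows that this cycle is stable. Its load is $j-t/T$, so its index is $j-1$.

The number of admissible $j$ is
$$\sigma\sqrt m\,\Big(\frac1{T_*-\delta'}-\frac1{T_*+\delta'}\Big)+O(1),$$
which proves the theorem. $\square$

### 6.3 Hysteresis: proof of Theorem 4, statement 2

Let $m\ge14$, $a_i=m-2$, $g_i=1$ and $F\equiv\lambda$. By (12) and Lemma 6, $W(1)>0$. For $t>0$, the derivative $h'(t)$ has the sign of $m-1-(m-2)t$. Hence there is an interval $J=[T_-,T_+]$, with $0<T_-<1<T_+$, on which $W(T)>0$ and $h'(jT)<0$ for all $j\ge2$.

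*Step 1: stability for periods in $J$.* Since $\alpha=0$, formula (9) can be rewritten as
$$\chi(w)=1-\beta r'(T)+\beta(1-w)s(w),$$
$$s(w)\triangleq\sum_{n\ge0}s_nw^n,\qquad s_n\triangleq\sum_{j>n}(j-n)h_j'.$$
Here $s_n<0$ for $n\ge1$, and $\sum_{n\ge0}s_n=W(T)/2$. Therefore $\operatorname{Re}s(w)\ge W(T)/2>0$ for $|w|\le1$. In particular, $r'(T)=s_0>0$.

As $\operatorname{Re}(1-w)\ge0$, the product $(1-w)s(w)$ is never a negative real number in the closed disc. Lemma 5 leaves three cases.

- If $\beta r'(T)<1$, then $\chi$ has no zeros in the closed disc, and the cycle is stable.
- If $\beta r'(T)=1$, then $1$ is a simple multiplier and all other multipliers lie in the open disc.
- If $\beta r'(T)>1$, then $\chi(1)<0$, and there is a real multiplier greater than $1$.

*Step 2: the branch of 1-cycles.* Take
$$\Phi(y)=T_-+(T_+-T_-)\frac{y^p}{1+y^p}.$$
Equation (1) becomes $\lambda=\Lambda(y)\triangleq y/r(\Phi(y))$. With $T=\Phi(y)$, differentiation gives
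$$\frac{y\Lambda'(y)}{\Lambda(y)}=1-\beta r'(T)=1-pZ(T),\qquad Z(T)\triangleq\frac{(T-T_-)(T_+-T)}{T_+-T_-}\cdot\frac{r'(T)}{r(T)}.$$

The function $Z$ does not depend on $p$. It is positive inside $J$ and has simple zeros at the endpoints. For large $p$, the equation $Z=1/p$ therefore has exactly two roots in $J$, both simple.

Let $y_1<y_2$ be the corresponding output values. Then $\Lambda'<0$ on $(y_1,y_2)$ and $\Lambda'>0$ on $(0,y_1)\cup(y_2,\infty)$. Moreover, $\Lambda(0)=0$ and $\Lambda(y)\to\infty$ as $y\to\infty$. By Step 1, the statement holds with $\lambda_-=\Lambda(y_2)$ and $\lambda_+=\Lambda(y_1)$. $\square$

## 7. Conclusions

Under monotone modulation, two weaker forms of uniqueness remain valid beyond order ten, and both are sharp. Up to order thirteen, a stable 1-cycle cannot be lost in a fold, whereas hysteresis is possible at every order from fourteen on. At any order, the loads of coexisting 1-cycles lie in a band of width $c_*\sqrt m+O(1)$. Stable 1-cycles can realize all the indices in a band of this width.

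## Appendix A. Proof of Lemma 6

### Positivity for $k\le12$

Since $S_{k-1}(x)=\int_x^\infty S_k$, it suffices to treat $k=12$. For $x\ge12$, all terms in (11) are nonnegative, and those with $j\ge2$ are positive.

*The range $6.5\le x<12$.* The terms with $j\ge3$ are positive. The first two terms add up to
$$2(12-x)e^{-x}\big(U(x)-1\big),\qquad U(x)\triangleq12288\,e^{-x}\,\frac{x-6}{12-x}.$$
One has $(\ln U)'=-1+6/(9-(x-9)^2)$, so $U$ decreases exactly when $|x-9|<\sqrt3$. Its minimum on $[6.5,12)$ is thus attained at $6.5$ or at $9+\sqrt3$. At these points,
$$U(6.5)=\frac{12288}{11e^{6.5}}>1.6,\qquad U(9+\sqrt3)=\frac{12288(2+\sqrt3)}{e^{9+\sqrt3}}>\frac{45859}{45801}>1.$$

*The range $0<x\le6.5$.* As in [1, Appendix B], we use the classical identity
$$L_n(x)\triangleq\sum_{j\ge1}j^ne^{-jx}=n!\sum_{l\in\mathbb Z}(x+2\pi il)^{-n-1},\qquad n\ge1.$$
Here $4\pi^2/x^2>0.93$. For $n\ge12$, this gives
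$$\Big|\frac{x^{n+1}L_n(x)}{n!}-1\Big|\le2\sum_{l\ge1}(1+0.93\,l^2)^{-13/2}<2(0.014+0.0003)<0.03.$$
For $n=12$ and $n=13$, it follows that
$$xL_{n+1}-12L_n\ge\frac{n!}{x^{n+1}}\big(0.97(n+1)-12\cdot1.03\big)>0.$$
The sum of the two left-hand sides is $S_{12}(x)$.

### Negativity for $k\ge13$

By (11),
$$e^{k-1}S_k(k-1)=-2+\sum_{j\ge2}u_j(k),\qquad u_j(k)\triangleq(j+1)j^k(jk-j-k)e^{-(j-1)(k-1)}.$$
For $j\ge2$ and $k\ge13$, the terms $u_j(k)$ are positive and
$$\frac{u_j(k+1)}{u_j(k)}=je^{1-j}\Big(1+\frac1{k-j/(j-1)}\Big)\le\frac2e\cdot\frac{12}{11}<1.$$
It therefore suffices to consider $k=13$. In this case, $u_2=270336\,e^{-12}<1.662$ and $u_3=92\cdot3^{13}e^{-24}<0.006$. For $j\ge3$,
$$\frac{u_{j+1}}{u_j}\le\frac54\Big(\frac43\Big)^{13}\frac{35}{23}\,e^{-12}<10^{-3}.$$
Hence $\sum_{j\ge2}u_j<1.67<2$. $\square$
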